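# THE COST OF THE SIDE CONDITION IN THE SIMPLEX METHOD FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wolfe's "short form" makes two demands of a pivot: it must preserve complementarity, and it must not raise the sum of the artificial variables. For a solvable convex problem in $n$ variables, either demand alone leaves a solution within $2^{O(\log^2 n)}$ edges. Together they can force $2^{n-3}$ pivots from a given start, under every pivot rule, on a strictly convex problem with one equation. Counting edges, this is best possible up to a factor $2^{O(\log^2 n)}$. Exponential bounds for every rule are also proved for a least-norm problem, from almost every starting vertex, and for a one-equation problem of polynomial condition number, from a given start.

## 1. INTRODUCTION

Let $C$ be a symmetric positive semidefinite matrix of order $n$, and let $A$ be an $m$ by $n$ matrix of rank $m$. Consider the problem

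$$\text{minimize } p^Tx+\tfrac12x^TCx\quad\text{on } P=\{x\ge0: Ax=b\},\tag{1}$$

which we assume throughout to have a solution. The short form of Wolfe [1] works with the polyhedron $W$ defined by

$$Ax=b,\qquad Cx-v+A^Tu+EZ=-p,\qquad x,v,Z\ge0,\tag{2}$$

where $E$ is a diagonal matrix of signs fixed by the starting point. It applies the Simplex Method to

$$\zeta=Z_1+\dots+Z_n$$

under a *side condition*: $x_k$ may not enter while $v_k$ is basic, nor $v_k$ while $x_k$ is basic. When $\zeta=0$, problem (1) is solved.

The choice among eligible variables is left free. In linear programming a good choice always exists, in that some monotone path of quasi-polynomial length reaches the optimum [10, 11]. We ask whether this survives the side condition. *How many steps does the short form need when its choices are made as well as possible?*

Earlier lower bounds concern other procedures. Those of Murty [2] and Fathi [3] for complementary pivoting, and those for parametric solution paths [4, 5], treat methods whose steps are prescribed. Wolfe's later minimum-norm-point algorithm is exponential for particular insertion rules [6] and can reproduce runs of the Simplex Method [7]. Bach, Disser, Huiberts and Mosis [8] obtain a bound for all rules, but for an active-set method *maximizing* a convex quadratic. Black and Xue [9] obtain one for all coherent paths of a linear program. We know of no earlier bound for all rules in the short form, nor of a subexponential bound on the diameter of its graph.

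The table gives the worst-case length of the shortest permitted edge path to a solution. Its first line follows from Kalai's theorem, and the others are proved here.

| Required of the path | Length |
|---|---|
| $\zeta$ does not increase | at most $2^{O(\log^2n)}$ |
| Side condition | at most $2^{O(\log^2n)}$ |
| Both | $2^{n+O(\log^2n)}$ |

## 2. PRELIMINARIES

Let $X$ be the set of points of $W$ with $x^Tv=0$. It is the union of the $2^n$ *cells*

$$W_T=\{w\in W: x_k=0\ (k\in T),\ v_k=0\ (k\notin T)\},$$

which are faces of $W$. Since $A$ has rank $m$, $W$ contains no line. Let $G$ be the graph of the vertices and edges of $W$ that lie in $X$. In the absence of degeneracy, and with $u$ basic, its edges are exactly the basis changes allowed by the side condition. Our upper bounds count edges.

The lower bounds allow more. A *move* is any line segment in $X$. By considering midpoints we see that

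$$\text{no move contains both a point with }x_k>0\text{ and a point with }v_k>0.\tag{3}$$

A *pivot* is a move on which at most $m+n+1$ variables are not identically zero. Every basis change obeying the side condition gives one. A *descent* is a path on which $\zeta$ does not increase and which ends with $\zeta=0$.

The *start at* a vertex $x^0$ of $P$ is the point with $x=x^0$, $u=0$, $v=0$, where $E$ is any sign matrix making $Z\ge0$. Bringing $u$ into the basis leads from there to a vertex of $G$ in at most $m$ pivots, without changing $x$ or $v$ or raising $\zeta$. Indeed, a direction lowering $\zeta$ is blocked because $\zeta\ge0$, and one of two opposite level directions is blocked because $W$ contains no line.

Write

$$r=-EZ=Cx+p-v+A^Tu,\qquad\text{so that }\zeta=\|r\|_1.\tag{4}$$

At a point of $X$, the triple $(x,v,u)$ satisfies the Kuhn–Tucker conditions for (1) with $p-r$ in place of $p$. In particular, $x$ minimizes over $P$ the linear form with coefficients $Cx+p-r$.

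We use the following theorem of Kalai [11]. Suppose a generic linear form attains its minimum on a pointed polyhedron of dimension $d$ with $f$ facets. Then every vertex is joined to the minimizing vertex by a decreasing path of at most $2f^{1+\log_2d}$ edges. Put

$$D=2(3n)^{1+\log_2 3n}.$$

Adding to a given form a small generic form minimized only at a chosen vertex, we obtain:

**(K)** *In any face of $W$, any vertex is joined to any prescribed vertex minimizing a given linear form on that face by at most $D$ edges, along which the form does not increase. In particular, every face has diameter at most $D$.*

Let $J=\{k:E_{kk}=+1\}$.

**LEMMA 1.** *For $S\subseteq J$ and $0\le z\le\infty$, the set of points of $X$ with $x_S=0$ and $\sum_{k\notin S}Z_k\le z$ is empty or connected.*

Proof: Let $X_S$ be the part of $X$ with $x_S=0$, and let $\pi$ be the projection onto $(Z_k)_{k\notin S}$. For two points of $X_S$ with the same projection, (2) gives

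$$0\le(x-\bar x)^TC(x-\bar x)=(x-\bar x)^T(v-\bar v)=-x^T\bar v-\bar x^Tv .$$

Hence $x^T\bar v=\bar x^Tv=0$, and the segment between the points lies in $X_S$. So the fibres of $\pi$ on $X_S$ are convex.

Next take any point of $W$ with $x_S=0$, and let $f$ be the objective with linear term $p+EZ$. For $y\in P$ we have $f(y)\ge f(x)+v^T(y-x)\ge f(x)-v^Tx$. A quadratic bounded below on a nonempty polyhedron attains its minimum [16], so $f$ has a minimizer, with multipliers, on $\{y\in P:y_S=0\}$. These satisfy the rows $k\notin S$ of (2). The rows $k\in S$ can be met by choosing $Z_k$ and $v_k$ afresh, since $Z_k-v_k$ takes all real values. Thus $\pi(X_S)=\pi(W\cap\{x_S=0\})$, which is convex.

The set in the lemma is therefore a finite union of polyhedra with convex image and convex fibres. Suppose it splits into two disjoint nonempty closed parts. Each part is a union of some of the polyhedra, so it has a closed image. The two images cover a convex set and so must meet. The fibre over a common point is then disconnected, a contradiction. ∎

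The second lemma is the recursion of Kalai and Kleitman [10], in an abstract form like those of [12] and of Kalai's Polymath 3 project.

**LEMMA 2.** *Let $\mathcal F_1,\dots,\mathcal F_l$ be nonempty families of subsets of an $n$-set, $n\ge1$, with no set belonging to more than $K$ families. Suppose that, for every $S$, the families containing a superset of $S$ are consecutive. Then $l\le K(3n)^{1+\log_2n}$.*

Proof: Define $h(0)=1$ and $h(n)=h(n-1)+2h(\lfloor n/2\rfloor)$. We show $l\le Kh(n)$, which is clear for $n=0$.

Remove the longest initial run and the longest final run of families that each use at most $n/2$ elements. Each run has length at most $Kh(\lfloor n/2\rfloor)$. If families $\mathcal F_i,\dots,\mathcal F_j$ remain, some element is used both by $\mathcal F_1,\dots,\mathcal F_i$ and by $\mathcal F_j,\dots,\mathcal F_l$. It is then used by every remaining family. Keep only the sets containing it, and delete it from them. The hypotheses persist, so $j-i+1\le Kh(n-1)$.

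Finally, $h(n)\le3n\,h(\lfloor n/2\rfloor)$ gives the stated bound. ∎

## 3. THE BOUNDS

**THEOREM 1.** *For all integers $n\ge4$ and $\Gamma\ge1$ there are a problem (1), with $m=1$ and $C$ positive definite, and a start with the following property. Every path of moves from the start to $\zeta=0$ on which $\zeta$ never exceeds $\Gamma$ times its initial value has at least $2^{n-3}$ moves. Each entry of the data has $O(n^2+\log\Gamma)$ bits.*

The next theorem shows that neither an unusual objective nor a rare start is needed.

**THEOREM 2.** *For every $d\ge1$ there is a problem with $C=I$, $p=0$, $n=2d+2$, and integer entries of $O(d)$ bits, whose feasible set has exactly $2^d$ vertices. They can be numbered $x^0,\dots,x^N$, where $N=2^d-1$, so that every descent from the start at $x^i$ has at least $N-i$ moves.*

Both examples contain very unequal scales. For pivots, as opposed to arbitrary moves, polynomial conditioning is enough.

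**THEOREM 3.** *For every odd $n\ge5$ there are a problem with $A=(1,1,0,\dots,0)$, $b=1$, and $C$ positive definite of condition number $O(n^{12})$, and a start from which every descent by pivots has at least $2^{(n-1)/2}$ pivots.*

The upper bounds hold for every semidefinite $C$ and every $E$.

**THEOREM 4.** *The graph $G$ is connected, and its diameter is at most*

$$2n+(D+1)(3n)^{1+\log_2n}=2^{O(\log^2n)}.$$

**THEOREM 5.** *From every vertex of $G$ there is a descent of at most $2^{n+1}D$ edges of $G$. If the vertex has $v=0$ and the support of its $x$-part lies in that of a solution of (1), then $D$ edges suffice.*

Some vertex of $P$ always has such a support. So no exponential bound can hold for every start, and an exceptional set as in Theorem 2 is unavoidable.

## 4. EXAMPLES

### Example 1

Let $d=n-3$. The variables are $x_0,t,y,x_1,\dots,x_d\ge0$, and the equation is $x_0+t=1$. Put

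$$R=2^d,\qquad c_k=2^{d-k},\qquad\delta=\frac1{100R^2},\qquad\varepsilon=\frac{\delta^{d+1}}{64R\Gamma},$$

and define the linear forms

$$s=\sigma_0=\varepsilon y,\qquad\sigma_k=\sigma_{k-1}-2x_k,\qquad w_k=x_k-\sigma_{k-1}+c_kt .$$

The objective, up to a constant, is

$$\tfrac12(1-x_0)^2+\tfrac12(t-6s)^2+\tfrac12(s-64R)^2+\tfrac12\sum_{k=1}^d\delta^kw_k^2 .\tag{5}$$

The start has $x_0=1$ and all other problem variables zero.

The forms $w_k$ have the triangular matrix of Murty [2]. The rest of the construction holds every permitted path close to the corresponding parametric path. For $d=2$, the following must all be encountered:

| $s$ | 1/2 | 3/2 | 5/2 | 7/2 |
|---|---|---|---|---|
| Positive variables include | $v_1,v_2$ | $v_1,x_2$ | $x_1,x_2$ | $x_1,v_2$ |

### Example 2

Let $N=2^d-1$ and $M=200N^3$. The variables are $\alpha_k,\beta_k$ $(1\le k\le d)$ and $y_+,y_-$. Write $\xi=\sum\alpha_k$ and $\eta=\sum(2^k-1)\alpha_k$. We seek the nonnegative solution of least norm of

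$$\begin{aligned}&\alpha_k+\beta_k+2\sum_{j<k}\alpha_j=2^k-1\qquad(1\le k\le d),\\&y_\pm=M\bigl(\eta+21N^2\pm7N(2N-\xi)\bigr).\end{aligned}\tag{6}$$

The feasible set is a Klee–Minty cube [13]. Such cubes are known to have plane shadows containing all their vertices [14], and a parabolic shadow also underlies [8].

### Example 3

Let $n=2d+3$, $\kappa=d^{-2}$, and $c_k=\kappa\,8^{-k-1}$ for $0\le k\le d$. The variables are $x_0,t,y$ and $\alpha_k,\beta_k$ $(1\le k\le d)$, and the equation is $x_0+t=1$. Put $s=\varepsilon y$, where $\varepsilon$ is a sufficiently small absolute constant times $d^{-5}$, and

$$h_k=\alpha_k+\beta_k,\qquad\sigma_0=s-2t,\qquad\sigma_k=h_k-c_kt,$$

$$\Phi=\tfrac12\sum_{k=1}^d\Bigl[(\alpha_k-\beta_k-\sigma_{k-1})^2+\kappa\,(h_k+2c_kt/\kappa)^2\Bigr].$$

The objective is $f_{25}$, where

$$f_\theta=\tfrac12(1-x_0)^2+10(t-s)^2+\tfrac12(s-\theta)^2+\Phi .\tag{7}$$

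The start again has $x_0=1$ and all other problem variables zero.

Each level of $\Phi$ takes an approximate absolute value, much as in the folding of Ben-Tal and Nemirovski [15]. What matters here is that rates of change shrink by a factor of only $O(d)$ across all $d$ levels.

## 5. PROOFS

### Proof of Theorem 1

The $n$ squared expressions in (5) have independent linear parts, so $C$ is positive definite. At the start the only nonzero residual is that of $y$, and $\zeta=64R\varepsilon$. Hence every component of $r$ is at most $\delta^{d+1}$ in absolute value along the path.

Consider a point of the path with $s\le R$. Let $\omega=\max|w_k|$. The row of (4) for $x_k$, $k\ge1$, reads

$$v_k=\delta^k(w_k+e_k),\qquad e_k=2\sum_{j>k}\delta^{j-k}w_j-\delta^{-k}r_k .$$

Thus $e=\max|e_k|\le3\delta\omega+\delta$. Complementarity gives

$$\begin{aligned}x_k&=\max(0,\ \sigma_{k-1}-c_kt-e_k),\\ \sigma_k&=\min(\sigma_{k-1},\ 2c_kt+2e_k-\sigma_{k-1}),\end{aligned}\tag{8}$$

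and $w_k=\max(-e_k,\ c_kt-\sigma_{k-1})$. Therefore $|\sigma_k|\le3R+2ke$ and $\omega\le4R+2de$. Combining the estimates yields $e\le26\delta R$, and so

$$2de<\tfrac12,\qquad\omega\le5R,\qquad\sum_k\delta^kc_k|w_k|\le\tfrac1{20}.\tag{9}$$

The derivative of (5) with respect to $s$ is then at most $37s-64R+\frac1{20}<0$, so the point is not a solution. The path must consequently pass through all of the values $s=\frac12,\frac32,\dots,R-\frac12$.

At each of these values $t=1$. Otherwise $x_0>0$, so that $v_0=0$ and $u=t+r_0$. The row for $t$ would then give

$$v_t=2t-6s+\sum_k\delta^kc_kw_k+r_0-r_t\le2-3+\tfrac1{20}+2\delta<0 .$$

Now compare (8) with the exact recursion

$$\bar\sigma_0=s,\qquad\bar\sigma_k=\min(\bar\sigma_{k-1},\ 2c_k-\bar\sigma_{k-1}).$$

We have $|\sigma_k-\bar\sigma_k|\le2ke$. For $k\ge1$, $\bar\sigma_k$ is half an odd integer and lies in $(0,c_k)$. By (8) and (9), $x_k>0$ if $\bar\sigma_{k-1}>c_k$, and $v_k>0$ if $\bar\sigma_{k-1}<c_k$.

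These $d$ alternatives determine $s$, since $\bar\sigma_d=\frac12$ and they tell how to undo each fold. The $R$ values of $s$ thus give $R$ different patterns. By (3), no move contains two of them. ∎

### Proof of Theorem 2

Put $\xi_k=\alpha_1+\dots+\alpha_k$ and $\xi_0=0$. The conditions $\alpha_k,\beta_k\ge0$ say that

$$\xi_{k-1}\le\xi_k\le2^k-1-\xi_{k-1}.$$

They imply $\alpha_k+\beta_k\ge1$ and $y_\pm>0$. The vertices are therefore obtained by choosing $\alpha_k=0$ or $\beta_k=0$ for each $k$. By induction, $\xi$ takes each value $j=0,\dots,N$ at exactly one vertex, which we call $x^j$.

Summing the identities $\alpha_k\beta_k=(2^k-1)\alpha_k-\xi_k^2+\xi_{k-1}^2$ gives

$$\eta=\xi^2+\sum_k\alpha_k\beta_k .\tag{10}$$

So $\eta\ge\xi^2$ on $P$, with equality at the vertices. Note also that $\alpha_k,\beta_k\le N$ and $\sum(\alpha_k+\beta_k)\le2N$.

The solution is $x^N$, because for $j<N$

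$$(x^N)^T(x^j-x^N)\ge2M^2\bigl[22N^2(j^2-N^2)+49N^3(N-j)\bigr]-2N^2>0 .$$

On a descent from the start at $x^i$ we have

$$\|r\|_1\le\|x^i\|_1\le2M(i^2+21N^2)+2N\le45MN^2 .$$

Take a point of the descent at which $\xi$ is an integer greater than $i$. Let $g=x-r$, and let $g_\pm$ be its components belonging to $y_\pm$. By (10),

$$g_++g_-\ge y_++y_--\|r\|_1\ge2M(\eta-i^2)-2N\ge M .$$

The values of this form at the vertices are

$$g^Tx^j=M(g_++g_-)\,j^2+(\text{an affine function of }j)+e_j,$$

where $e_j$ is the contribution of the $\alpha$'s and $\beta$'s, and

$$|e_j|\le2N(N+45MN^2)\le92MN^3 .$$

The second differences in $j$ are thus at least $2M^2-368MN^3>0$. Hence the minimum is attained at one vertex or at two consecutive ones.

Our point $x$ minimizes $g$ on $P$, so it is a convex combination of these vertices. As $\xi$ is an integer, $x=x^\xi$. The descent therefore visits each of $x^{i+1},\dots,x^N$. These are extreme points of $P$, so each is first reached at the end of a move. ∎

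### Proof of Theorem 3

We first trace the minimizer of $f_\theta$ for $0\le\theta\le25$, and then show that no descending pivot can leave this path. Until the last step we use $s$ as the variable in place of $y$.

*The levels.* Fix $t=1$. Put $\varphi_d=0$ and

$$\psi_k(h)=\tfrac12\kappa(h+2c_k/\kappa)^2+\varphi_k(h-c_k),$$

$$\varphi_{k-1}(\sigma)=\min_{\alpha,\beta\ge0}\ \tfrac12(\alpha-\beta-\sigma)^2+\psi_k(\alpha+\beta).$$

Then $\varphi_0(s-2)$ is the minimum of $\Phi$ over the $\alpha$'s and $\beta$'s.

We claim that $\varphi_k$ is even, continuously differentiable and piecewise quadratic, that $0\le\varphi_k''\le1$, and that it has $2^{d-k+1}-1$ pieces with breakpoints in $(-c_k,c_k)$. This is clear for $k=d$. If it holds for $k$, then $\psi_k'(0)\ge c_k>0$, and level $k$ behaves as follows.

- If $|\sigma|<\psi_k'(0)$, the level is *idle*. Here $\alpha=\beta=0$, their multipliers are $\psi_k'(0)\mp\sigma>0$, and $\varphi_{k-1}''=1$.
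- If $|\sigma|>\psi_k'(0)$, the level is *active*. One of $\alpha,\beta$ equals the root $h>0$ of $h+\psi_k'(h)=|\sigma|$. The other vanishes and has multiplier $2\psi_k'(h)>2\kappa h$. Moreover,

$$\Bigl|\frac{dh}{d\sigma}\Bigr|=\frac1{1+\kappa+\varphi_k''},\qquad\varphi_{k-1}''=\frac{\kappa+\varphi_k''}{1+\kappa+\varphi_k''}.\tag{11}$$

Each piece of $\varphi_k$ thus appears once on either side of the idle piece. All breakpoints have $0\le h<2c_k$, so that $|\sigma|\le7c_k<c_{k-1}$. This proves the claim.

At each breakpoint exactly one level changes state. For when $h_k=0$, the input $-c_k$ to the later levels is not one of their breakpoints.

On a given piece, let $j$ be the first idle level, or $j=d+1$ if there is none. Induction in (11) gives $\varphi_{j-i}''\le1/i+(i-1)\kappa$. Also

$$\prod_{i=1}^{d}\Bigl(1+\frac1i+i\kappa\Bigr)\le(d+1)\exp\bigl(\kappa d(d+1)/2\bigr)\le6d .$$

Consequently

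$$|d\sigma_k/ds|\ge\frac1{6d}\qquad(0\le k<j).\tag{12}$$

So the variable or multiplier that becomes positive after a breakpoint grows at a rate of at least $1/(6d)$ with respect to $s$.

*The path.* Let $\mu(s)$ be $\partial\Phi/\partial t$ at the minimizer just described. Write $\Phi=\frac12\|q\|^2$, where $q$ is the vector of its $2d$ linear forms. The coefficient vectors of $s$ and $t$ in $q$ have norms $1$ and at most $3$, respectively.

The minimizing $q$ is the shortest vector in a translate of a convex cone, so it is 1-Lipschitz in $s$. Comparison with $\alpha=\beta=0$ gives $\|q\|\le|s-2|+1$. Hence $\mu$ is 3-Lipschitz, and $|\mu|\le3|s-2|+3$.

With $x_0=0$, $t=1$ and $s>0$, the remaining Kuhn–Tucker equations for (7) are

$$u=20(s-1)-\mu(s),\qquad v_0=u-1,\qquad\theta=s+20(s-1)+\varphi_0'(s-2).$$

Thus $dv_0/ds\ge17$ and $21\le d\theta/ds\le22$. The function $v_0$ is negative at $s=\frac12$ and positive at $s=\frac32$. Let $s_1$ be its zero and $\theta_1<12$ the corresponding value of $\theta$. The formulas give the solution for all $\theta\ge\theta_1$.

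The Kuhn–Tucker equations are homogeneous in $x_0-1$, the other variables, the multipliers and $\theta$. Multiplying them by $(x_0-1,t,s,\alpha,\beta)$ shows that $\theta_1s_1$ is a value of a positive definite form, so $\theta_1>0$. For $0\le\theta\le\theta_1$ the solution is obtained by scaling all these quantities by $\theta/\theta_1$. This is the first piece of the path.

At $s_1$ we have $\sigma_0<-\frac12$, while at $\theta=25$ we have $\sigma_0>\frac18$. All breakpoints of $\varphi_0$ lie in $(-\frac18,\frac18)$, so the path has $1+(2^{d+1}-1)=2^{d+1}$ pieces.

On the unbounded first piece of $\varphi_0$, all levels are active and every $h_k$ decreases. By (12), at $s_1$ we have $h_k\ge1/(16d)$, and the positive multiplier of each level is at least $1/(8d^3)$. There also $t=u=1$ and $s>\frac12$. We have established:

**(P)** *Inside each piece, $u$ and one member of every complementary pair are positive. Any of these that vanishes at the beginning of the piece grows at a rate of at least $1/(132d^3)$ with respect to $\theta$.*

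*Conditioning.* The matrix of the $n$ squared linear forms in (7) has norm $O(1)$. Its inverse has norm $O(d)$, as one sees by solving for $x_0,s,t$, then for the $h_k$, then for the $\alpha_k-\beta_k$. So the Hessian has eigenvalues between $\Omega(d^{-2})$ and $O(1)$.

If $g$ is the gradient at a minimizer, then $u=-\min(g_0,g_t)$ and $v=g+A^Tu$. The triple $(x,v,u)$ is therefore unique, and it is a Lipschitz function of the linear term with constant $L=O(d^2)$. Choose $\varepsilon$ of order $d^{-5}$ with $L\varepsilon<1/(132d^3)$. After the substitution $s=\varepsilon y$, the condition number is $O(d^2\varepsilon^{-2})=O(n^{12})$.

*The pivots.* At any point of $X$, define $\theta$ by $r_y=\varepsilon(\theta-25)$, and let $\tilde r$ consist of the other residuals. The point gives the Kuhn–Tucker triple for $f_\theta$ with its linear term changed by $-\tilde r$, and

$$\zeta=\varepsilon|25-\theta|+\|\tilde r\|_1 .$$

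The start is the point of the path with $\theta=0$.

Suppose that a pivot of positive length begins at the path point with parameter $\theta_0<25$ and does not raise $\zeta$. Along it,

$$\|\tilde r\|_1\le\varepsilon(\theta-\theta_0).$$

By uniqueness of the triple, $\theta$ increases strictly. The triple differs from that of the path at $\theta$ by at most $L\varepsilon(\theta-\theta_0)$.

By (P) and the choice of $\varepsilon$, the $n+1$ variables that are positive on the piece ahead are therefore positive just after the pivot begins. So is $Z_y$. These are already $m+n+1$ variables, and all others must vanish throughout the pivot. Hence the pivot stays on the path and cannot enter the next piece. Every piece requires a pivot, and there are $2^{d+1}=2^{(n-1)/2}$ pieces. ∎

### Proof of Theorem 4

For $k\notin J$, the columns of $v_k$ and $Z_k$ in (2) are equal. At a vertex of $G$ with $v_k>0$ we thus have $Z_k=0$, and transferring the value of $v_k$ to $Z_k$ traverses one edge of $G$. Every vertex is therefore within $n$ edges of

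$$U=\{w\in X:v_k=0\text{ for }k\notin J\}=\bigcup_{T\subseteq J}W_T .$$

For $S\subseteq J$, the linear map making all these transfers takes $X_S$ onto $U\cap\{x_S=0\}$. By Lemma 1, the latter set is empty or connected. It is a union of faces of a pointed polyhedron, so its graph is also empty or connected.

Fix a vertex of $U$, and sort the vertices of $U$ into layers by their distance from it in the graph of $U$. Label each vertex by the set $\{k\in J:x_k=0\}$, and let $\mathcal F_i$ be the family of labels in the $i$-th layer.

By the preceding connectivity statement, the layers containing a superset of any given $S$ are consecutive. All vertices with label $T$ lie in $W_T$, so by (K) that label occurs in at most $D+1$ layers. Lemma 2 bounds the number of layers by $(D+1)(3n)^{1+\log_2n}$. Adding $n$ edges at each end proves the theorem. ∎

### Proof of Theorem 5

Let $w$ be a vertex of $G$ with $\zeta=z>0$. By Lemma 1, the set $Y=X\cap\{\zeta\le z\}$ is connected, and it contains a solution. Choose a shortest sequence of cells $Q_1,\dots,Q_l$ such that $w\in Q_1$, consecutive cells meet within $Y$, and $\min_{Q_l}\zeta<z$.

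For $i<l$ the minimum of $\zeta$ on $Q_i$ is exactly $z$. Hence $Q_i\cap Q_{i+1}\cap Y$ is a nonempty face of $W$, and it contains a vertex minimizing $\zeta$ on $Q_i$. By (K) we may pass through these vertices in turn and then to a minimizing vertex of $Q_l$. This uses at most $D$ edges per cell and never raises $\zeta$.

Repeat until $\zeta=0$. A cell with minimum $z$ is used only in the round that ends at level $z$ and the round that begins there. Each of the $2^n$ cells is thus used at most twice.

For the second statement, let $T$ be the complement of the support of the solution. The cell $W_T$ contains both the given vertex and a point with $\zeta=0$, and (K) applies. ∎

## 6. COMPUTATION

The lower bounds cover randomized rules, rules with memory, and rules given the solution in advance. They allow artificial variables to re-enter the basis. Theorems 1 and 2 also hold if both of Wolfe's artificial vectors $z^1,z^2$ are retained, since after the start their proofs use only $\|r\|_1\le\zeta$. The long form begins by running the short form with no linear term, so Theorem 2 applies to it for every $p$.

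The degeneracy of our starts is inessential. There are finitely many bases, and their solutions depend continuously on $p$. A descending sequence of bases for a sufficiently small perturbation of $p$ is therefore also one for the original problem, and the bounds on basis changes persist.

Theorems 4 and 5 show that paths exist, but they do not supply an efficient rule for finding them. Theorem 5 permits level edges, which is why it needs no definiteness. Replacing the bound of Theorem 4 by a polynomial would prove the polynomial Hirsch conjecture. Indeed, for $C=0$, $E=-I$ and $p>0$, the polyhedron $W$ is a product with factor $P$, and $G$ projects onto the graph of $P$.

Finally, Theorem 1 defeats any weighted sum $\sum\omega_kZ_k$ whose positive weights are fixed before the problem is chosen: take $\Gamma\ge\max\omega_k/\min\omega_k$. We have not determined whether weights fitted to the individual problem always admit a short descent.

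## REFERENCES

(Items 2–9 bear on lower bounds for related procedures.)

[1] Wolfe, P., The Simplex Method for Quadratic Programming, RAND P-1205; Econometrica 27, 382–398 (1959).

[2] Murty, K. G., Computational Complexity of Complementary Pivot Methods, Math. Programming Study 7, 61–73 (1978).

[3] Fathi, Y., Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices, Math. Programming 17, 335–344 (1979).

[4] Gärtner, B., M. Jaggi, and C. Maria, An Exponential Lower Bound on the Complexity of Regularization Paths, arXiv:0903.4817.

[5] Mairal, J. and B. Yu, Complexity Analysis of the Lasso Regularization Path, arXiv:1205.0079.

[6] De Loera, J. A., J. Haddock, and L. Rademacher, The Minimum Euclidean-Norm Point on a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential, arXiv:1710.02608.

[7] Disser, Y. and N. Mosis, Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method, arXiv:2611.12680.

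[8] Bach, E., Y. Disser, S. Huiberts, and N. Mosis, An Unconditional Lower Bound for the Active-Set Method in Convex Quadratic Maximization, arXiv:2507.16648.

[9] Black, A. E. and L. Xue, Any Proof of Polynomial Hirsch Must be Completely Incoherent, arXiv:2607.11628.

[10] Kalai, G. and D. J. Kleitman, A Quasi-Polynomial Bound for the Diameter of Graphs of Polyhedra, Bull. Amer. Math. Soc. 26, 315–316 (1992).

[11] Kalai, G., A Subexponential Randomized Simplex Algorithm, Proc. 24th ACM Symp. on Theory of Computing, 475–482 (1992). See also G. M. Ziegler, Lectures on Polytopes, Section 3.3 (1995).

[12] Eisenbrand, F., N. Hähnle, A. Razborov, and T. Rothvoß, Diameter of Polyhedra: Limits of Abstraction, Math. Oper. Res. 35, 786–794 (2010).

[13] Klee, V. and G. J. Minty, How Good is the Simplex Algorithm?, Inequalities III, 159–175 (1972).

[14] Gärtner, B., C. Helbling, Y. Ota, and T. Takahashi, Large Shadows from Sparse Inequalities, arXiv:1308.2495.

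[15] Ben-Tal, A. and A. Nemirovski, On Polyhedral Approximations of the Second-Order Cone, Math. Oper. Res. 26, 193–205 (2001).

[16] Frank, M. and P. Wolfe, An Algorithm for Quadratic Programming, Naval Res. Logistics Q. 3, 95–110 (1956).
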